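# The worst-case complexity of the nonnegativity preserving algorithm for multilinear systems with $\mathcal M$-tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bai, He, Ling and Zhou proved that their nonnegativity preserving algorithm (NPA) converges for $\mathcal Ax^{m-1}=b$ when $\mathcal A$ is a nonsingular $\mathcal M$-tensor and $b\ge0$. They conjectured that the rate is linear. We determine the worst-case complexity of NPA. It is governed by an integer $\ell$, the depth, which depends only on the zero pattern of the system and is at most the number of zeros of $b$. For $\ell\ge1$, NPA reaches accuracy $\varepsilon$ in $O(\varepsilon^{-((m-1)^\ell-1)})$ iterations. This order is attained for every $m\ge3$, every $\ell\ge1$ and all line search parameters. The conjecture is false in general, but it holds when $\mathcal A$ is symmetric or the limit is positive. If the pivot is chosen cyclically, convergence is linear from every feasible starting point, even for $\mathcal Z$-tensors.

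## 1 Introduction

Fix $m\ge3$, and write $p=m-1$ and $[n]=\{1,\dots,n\}$. A real tensor $\mathcal A=(a_{i_1\cdots i_m})$ of order $m$ and dimension $n$ acts on $x\in\mathbb R^n$ by
$$(\mathcal Ax^{p})_i=\sum_{i_2,\dots,i_m=1}^n a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m},\qquad i\in[n].$$
We write $\mathcal I$ for the identity tensor and $\rho(\cdot)$ for the spectral radius.

**Definition 1.1** ([6]). The tensor $\mathcal A$ is a *$\mathcal Z$-tensor* if it has no positive entry off the diagonal. It is a *nonsingular $\mathcal M$-tensor* if $\mathcal A=c\,\mathcal I-\mathcal B$ with $\mathcal B\ge0$ and $c>\rho(\mathcal B)$.

We study the nonnegative solutions of the multilinear system
$$F(x):=\mathcal Ax^{p}-b=0,\qquad b\ge0. \tag{1.1}$$
A point $x$ is *feasible* if $x\ge0$ and $F(x)\ge0$.

Suppose that $\mathcal A$ is a nonsingular $\mathcal M$-tensor. For $b>0$, Ding and Wei [7] proved that there is exactly one positive solution, and He, Ling, Qi and Zhou [10] gave a quadratically convergent method for it. When $b$ has zeros, nonnegative solutions exist but need not be unique [8]. For this case Bai, He, Ling and Zhou [2] introduced NPA. It lowers the coordinate with the largest residual, which we call the pivot, and takes a damped Newton step in the other coordinates with positive residual. Their main result [2, Theorems 3.1 and 3.2] says that the iterates decrease from any feasible point to a solution. It gives no rate. In Section 4 of their paper they conjecture, on numerical evidence, that the rate is linear.

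Rates have since been proved for other methods under additional hypotheses. Li, Guan and Wang [12] obtained linear convergence of an increasing iteration under a positivity condition. Li, Xu and Guan [13] obtained quadratic convergence of a Newton method. They assume in particular that each row with $b_i=0$ has a nonzero entry whose other indices all belong to the support of $b$. Guo [9] computed the extremal solutions by splitting methods, allowing $\mathcal Z$-tensors for the minimal solution, and gave sufficient conditions for linear convergence. We know of no earlier rate for NPA. The following example shows that the conjecture needs a hypothesis.

**Example 1.1.** Take $m=3$, $n=6$ and the system
$$x_1^2=0,\quad x_2^2-x_1w=0,\quad \sigma^2=0,\quad u^2-x_2w=1,\quad v^2-x_2^2-\sigma u=1,\quad w^2=1.$$
Its tensor is a nonsingular $\mathcal M$-tensor, and it has only one nonnegative solution. By Theorem 4.1(ii), for any line search parameters there are positive feasible starting points from which the error of NPA has exact order $1/k$.

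We therefore ask how slow NPA can be, when it is linear, and how it can be repaired. The answers use the *depth* $\ell$ of Definition 2.1.

1. For $\ell\ge1$, NPA needs $O(\varepsilon^{-(p^\ell-1)})$ iterations to come within $\varepsilon$ of the solution set, and $O(\varepsilon^{-(1-p^{-\ell})})$ iterations to reduce the residual to $\varepsilon$. These bounds are uniform over bounded sets of starting points (Theorem 3.1), and both are attained (Theorem 4.1).
2. NPA converges at an explicit rate for every $\mathcal Z$-tensor and every feasible starting point. The rate is linear if $b>0$, if the limit is positive, or if $\mathcal A$ is symmetric (Theorem 3.3).
3. With a cyclic pivot and no other change, convergence is always linear (Theorems 3.2 and 3.3).

The upper bounds rest on a Hölder error bound with the sharp exponent $p^{-\ell}$ (Theorem 2.2). Several ingredients come from earlier work. The substitution $y_i=x_i^p$ is used in [10, 13], monotone fixed-point iteration in [9], and weakly chained dominance in [1]. Our layers are those of the standard algorithm for almost-sure reachability in Markov decision processes [3, Chapter 10]. Hölder error bounds are an established route to sublinear rates [5], and chains of powers are the classical extremal examples for such bounds [11].

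Section 2 proves the error bound, and Section 3 analyzes the algorithm. Section 4 gives the matching lower bounds, and Section 5 concludes.

We use the following notation. The norm $\|\cdot\|$ is the maximum norm, $r(x)=\|F(x)\|$, $x^{[p]}=(x_i^p)_i$, and $\mathbf 1$ is the vector of ones. Index sets as subscripts denote subvectors and submatrices. The set of nonnegative solutions is $X^*$, and $\nu$ is the number of zeros of $b$. The positive constants $c$ and $C$ may change from line to line. Unless stated otherwise, they depend only on the system, the line search parameters and a bound $R$ on the points considered.

## 2 Preliminaries

We quote two standard facts.

**Theorem 2.1** ([4], [6]).

(i) *If a matrix $M$ has nonpositive off-diagonal entries and $Mg>0$ for some $g>0$, then $M$ is invertible and $M^{-1}\ge0$.*

(ii) *A $\mathcal Z$-tensor $\mathcal A$ is a nonsingular $\mathcal M$-tensor if and only if $\mathcal Ag^p>0$ for some $g>0$.*

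Dividing $\mathcal A$ and $b$ by a positive number changes neither the solutions nor the iterates of NPA. For any $\mathcal Z$-tensor we may thus assume that $\mathcal A=\mathcal I-\mathcal B$ with $\mathcal B=(\beta_{ie})\ge0$, where $e=(i_2,\dots,i_m)$. Then
$$F(x)=x^{[p]}-f(x),\qquad f(x)=\mathcal Bx^p+b. \tag{2.1}$$
On $\mathbb R^n_+$ the map $f$ is nonnegative and nondecreasing. Hence $F_i(x)\le x_i^p$, and $F_i$ is nonincreasing in $x_j$ for $j\ne i$. In particular, $r(x)\le\|x\|^p$ for feasible $x$.

In the rest of this section $\mathcal A$ is a nonsingular $\mathcal M$-tensor. We fix $g>0$ and $\mu\in(0,1)$ with $\mathcal Bg^p\le\mu g^{[p]}$.

A *term of row $i$* is a tuple $e$ with $\beta_{ie}>0$. It *lies in* $W\subseteq[n]$ if all its indices belong to $W$. A set $S$ is *admissible* if it is the support of a feasible point. Equivalently, $S$ contains $\operatorname{supp}b$, and no row outside $S$ has a term lying in $S$. Necessity follows from (2.1). For sufficiency, take a large multiple of $g$ and set its coordinates outside $S$ to zero.

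Let $G(W)$ be the directed graph on $W$ with an arc $i\to j$ whenever some term of row $i$ lies in $W$ and contains $j$.

**Definition 2.1.** For an admissible set $S$, put $W_0=S$. Let $W_s$ consist of the vertices that have a path in $G(W_{s-1})$ to $\operatorname{supp}b$, where paths of length zero are allowed. Let $\ell(S)$ be the least $s\ge0$ with $W_{s+1}=W_s$. The *core* and the *layers* of $S$ are
$$P(S)=W_{\ell(S)},\qquad L_s=W_{s-1}\setminus W_s\quad(1\le s\le\ell(S)).$$
The *depth* $\ell$ of (1.1) is the maximum of $\ell(S)$ over admissible $S$. We call $S$ *unmixed* if, in the rows indexed by $S$, every term lying in $S$ lies in $P(S)$ or in $S\setminus P(S)$.

The depth depends only on the zero pattern. The layers are nonempty and avoid $\operatorname{supp}b$, so $\ell\le\nu$.

Fix an admissible $S$ and write $P=P(S)$. For $x\ge0$ define
$$\omega_s(x)=\max_{i\in L_s}(x_i/g_i)^p,\qquad \xi_s(x)=\max_{i\in L_1\cup\dots\cup L_s}x_i,\qquad \xi_0(x)=0.$$

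**Lemma 2.1.** *Let $i\in L_s$. Every term of row $i$ lying in $S$ either lies in $L_s$ or has an index in an earlier layer. If $x\ge0$ has support $S$ and $\|x\|\le R$, then*
$$f_i(x)\le\mu\,\omega_s(x)\,g_i^p+C\xi_{s-1}(x). \tag{2.2}$$

*Proof.* A term lying in $S$ with no index in an earlier layer lies in $W_{s-1}$. If it had an index in $W_s$, then $i$ would belong to $W_s$. So it lies in $L_s$.

The terms lying in $L_s$ contribute at most $\omega_s(x)(\mathcal Bg^p)_i$ to $f_i(x)$. Every other nonvanishing term has a factor at most $\xi_{s-1}(x)$. Finally, $b_i=0$. ∎

For a positive vector $y$ indexed by $P$, let
$$\varphi_i(y)=b_i+\sum_{e\text{ lying in }P}\beta_{ie}(y_{i_2}\cdots y_{i_m})^{1/p},\qquad i\in P.$$
The map $\varphi$ is smooth, nondecreasing and concave. It is positive, because each vertex of $G(P)$ has a path to $\operatorname{supp}b$. Statements about $P$ are void when $P$ is empty.

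**Lemma 2.2.** *The map $\varphi$ has a unique positive fixed point $\bar y$. Every $y>0$ with $y\ge\varphi(y)$ satisfies $y\ge\bar y$. The nonnegative matrix $Q=\varphi'(\bar y)$ has $\rho(Q)<1$.*

*Proof.* The set $Y=\{y>0:y\ge\varphi(y)\}$ is nonempty, since it contains $x_P^{[p]}$ for every feasible $x$ with support $S$. We first bound $Y$ away from zero.

Let $\beta\in(0,1]$ be a lower bound for the positive entries of $\mathcal B$ and $b$. If $y\in Y$ and $i\to j$ in $G(P)$, then $y_i\ge\beta y_j^{1/p}y_{\min}^{1-1/p}$. Equivalently,
$$\frac{y_j}{y_{\min}}\le\Big(\frac{y_i}{\beta\,y_{\min}}\Big)^p.$$
Apply this along a path of length less than $n$ from an index attaining $y_{\min}$ to some $j\in\operatorname{supp}b$. We obtain $\beta\le y_j\le Cy_{\min}$, with $C$ independent of $y$.

Since $\varphi(Y)\subseteq Y$, the iterates of any $y\in Y$ under $\varphi$ decrease to a positive fixed point $\bar y\le y$. Euler's identity gives $Q\bar y=\bar y-b_P$. Thus the matrix $(Q_{ij}\bar y_j/\bar y_i)$ is substochastic, its graph is $G(P)$, and its row sums are less than one on $\operatorname{supp}b$. All row sums of its $n$-th power are then less than one. Hence $\rho(Q)<1$ and $(I-Q)^{-1}\ge0$.

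If $y'$ is another positive fixed point, concavity gives $y'-\bar y\le Q(y'-\bar y)$, so $y'\le\bar y$. Exchanging the two points gives $y'=\bar y$. ∎

Define $z^S$ by $z^S_i=\bar y_i^{1/p}$ for $i\in P$ and $z_i^S=0$ otherwise. Put
$$E_S(x)=\|x^{[p]}-(z^S)^{[p]}\|_1.$$

**Theorem 2.2.** *The point $z^S$ belongs to $X^*$. Every feasible $x$ with support $S$ and $\|x\|\le R$ satisfies $x\ge z^S$ and*
$$\|x-z^S\|+E_S(x)\le C\,r(x)^{p^{-\ell(S)}}. \tag{2.3}$$
*If $S$ is unmixed, then also $E_S(x)\le C\,r(x)$.*

*Proof.* The rows in $P$ are satisfied at $z^S$ by construction. A row outside $P$ has $b_i=0$ and no term lying in $P$, by Lemma 2.1 and admissibility. So $F(z^S)=0$. Lemma 2.2 gives $x\ge z^S$.

Write $r=r(x)\le R^p$. Apply $x_i^p\le r+f_i(x)$ and (2.2) at an index attaining $\omega_s(x)$. This gives $\omega_s(x)\le C(r+\xi_{s-1}(x))$. By induction on $s$,
$$\xi_s(x)\le Cr^{p^{-s}}. \tag{2.4}$$

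Now let $y=x_P^{[p]}$. Separating the terms that lie in $P$ from the others and using concavity, we get
$$f_P(x)-\bar y\le Q(y-\bar y)+C\xi_{\ell(S)}(x)\mathbf 1. \tag{2.5}$$
Since $y=F_P(x)+f_P(x)$, it follows that
$$0\le y-\bar y\le(I-Q)^{-1}\big(F_P(x)+C\xi_{\ell(S)}(x)\mathbf 1\big). \tag{2.6}$$
For $i\in P$ we also have $x_i-z_i^S\le(y_i-\bar y_i)/(z^S_i)^{p-1}$. Now (2.4) and (2.6) imply (2.3).

Finally, let $S$ be unmixed. If $P=S$, the last assertion is contained in (2.3). Otherwise Lemma 2.1 shows that no arc of $G(S)$ leaves $S\setminus P$. Hence $\ell(S)=1$ and $\xi_1(x)^p\le Cr$. In the rows indexed by $P$, every nonvanishing term not lying in $P$ has all its $p$ indices in $L_1$. So (2.5) and (2.6) hold with $\xi_1^p$ in place of $\xi_1$, and $E_S(x)\le Cr$. ∎

**Lemma 2.3.** *The set $S$ is unmixed if $P=S$ or $P=\emptyset$. It is also unmixed if $\mathcal B$ is symmetric. More generally, this holds if $\mathcal B$ arises from a symmetric tensor $\widehat{\mathcal B}\ge0$ by setting to zero some rows $i$ with $b_i>0$.*

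*Proof.* The first assertion is immediate. For the others, let $\widehat G(S)$ be the graph defined by $\widehat{\mathcal B}$. It is undirected, and each term of a row $i\in S$ that lies in $S$ lies in the component of $i$.

Let $W$ be the union of the components that meet $\operatorname{supp}b$. A shortest path from a vertex of $W$ to $\operatorname{supp}b$ uses only rows with $b_i=0$, so it is a path in $G(W)$. No arc of $G(S)$ joins different components. Therefore $W_1=W_2=W=P$, and $S$ is unmixed. ∎

## 3 Algorithm and Convergence Analysis

With the greedy rule, the following is exactly Algorithm 1 of [2]. We reserve the name NPA for that case.

**Algorithm 1.** Choose $\delta_1,\delta_2\in(0,1)$ and a feasible $x^0$. If $F(x^k)=0$, put $x^{k+1}=x^k$. Otherwise write $x=x^k$ and proceed as follows.

1. Choose a pivot $j$ by one of two rules, and put $J=\{i\ne j:F_i(x)>0\}$.
   - *Greedy rule:* $j$ maximizes $F_j(x)$.
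   - *Cyclic rule:* $j$ is the first index with $F_j(x)>0$ in the list $j'+1,\dots,n,1,\dots,j'$. Here $j'$ is the previous pivot, and initially $j'=n$.
2. Let $x'$ be $x$ with $x_j$ replaced by $(1-\alpha)x_j$, where $\alpha$ is the first of $1,\delta_1,\delta_1^2,\dots$ for which $F_j(x')\ge0$.
3. Solve $F'(x)_{JJ}\,d_J=-F_J(x)$, and put $d_i=0$ for $i\notin J$. Let $\lambda$ be the first of $1,\delta_2,\delta_2^2,\dots$ for which $F_J(x+\lambda d)\ge0$.
4. Put $x^{k+1}=x'+\lambda d$.

The first part of the next lemma follows the argument of [2]. The estimate (3.1) is what makes the analysis quantitative.

**Lemma 3.1.** *Let $\mathcal A$ be a $\mathcal Z$-tensor. Under either rule Algorithm 1 is well defined, its iterates are feasible, and $x^{k+1}\le x^k$. The pivot $j$ satisfies*
$$(x_j^{k+1})^p\le(x_j^k)^p-\delta_1F_j(x^k). \tag{3.1}$$

*Proof.* Let $x=x^k$ be feasible. Then $x_J>0$, and $F'(x)$ has nonpositive off-diagonal entries. Euler's identity gives
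$$F'(x)_{JJ}\,x_J\ge(F'(x)x)_J=p\,(F(x)+b)_J\ge pF_J(x)>0.$$
By Theorem 2.1(i), $d$ exists and $0\le-d\le x/p$. Both line searches end by continuity, and $0\le x^{k+1}\le x$.

Since $F_i$ is nonincreasing in the variables other than $x_i$, we have
$$F_j(x^{k+1})\ge F_j(x')\ge0,\qquad F_J(x^{k+1})\ge F_J(x+\lambda d)\ge0.$$
In the remaining rows, $F_i(x^{k+1})\ge F_i(x)=0$.

If $\alpha=1$, then (3.1) follows from $F_j(x)\le x_j^p$. Otherwise the trial value $\alpha/\delta_1$ was rejected. Put $\psi(a)=1-(1-a)^p$. Since $f$ is nondecreasing, rejection implies $F_j(x)<\psi(\alpha/\delta_1)x_j^p$. The function $\psi$ is concave on $[0,1]$ and vanishes at $0$. Hence
$$x_j^p-(x_j^{k+1})^p=\psi(\alpha)x_j^p\ge\delta_1\psi(\alpha/\delta_1)x_j^p>\delta_1F_j(x).\qquad∎$$

The supports of the iterates can only shrink. So a run splits into at most $n+1$ *phases*, on each of which the support is constant. We count all inaccurate iterates:
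$$N_{\rm err}(\varepsilon)=\#\{k:\operatorname{dist}(x^k,X^*)>\varepsilon\},\qquad N_{\rm res}(\varepsilon)=\#\{k:r(x^k)>\varepsilon\}.$$

**Theorem 3.1.** *Let $\mathcal A$ be a nonsingular $\mathcal M$-tensor, and let (1.1) have depth $\ell$. Run NPA from a feasible $x^0$ with $\|x^0\|\le R$, and let $S_\infty$ be the support in the last phase. Then $x^k$ decreases to $x^*=z^{S_\infty}$. Moreover, the following hold for $0<\varepsilon\le1/2$.*

(i) *If $\ell\ge1$, then*
$$N_{\rm err}(\varepsilon)\le C\varepsilon^{-(p^\ell-1)},\qquad N_{\rm res}(\varepsilon)\le C\varepsilon^{-(1-p^{-\ell})},$$
*and $\|x^k-x^*\|=O(k^{-1/(p^\ell-1)})$ as $k\to\infty$.*

(ii) *If $S_\infty$ is unmixed, then $E_{S_\infty}(x^k)\to0$ Q-linearly and $x^k\to x^*$ R-linearly.*

(iii) *If $\ell=0$, or $b=0$, or $\mathcal A$ is symmetric, then both counts are at most $C\log(1/\varepsilon)$.*

*Proof.* Suppose that $x^k$ and $x^{k+1}$ have the same support $S$. Both dominate $z^S$, so (3.1) and the greedy rule give
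$$E_S(x^{k+1})\le E_S(x^k)-\delta_1r(x^k). \tag{3.2}$$
Hence $r(x^k)\to0$, and (2.3) identifies the limit.

(i) Put $\gamma=p^{-\ell}<1$. Since the residuals are at most $R^p$, (2.3) holds with exponent $\gamma$ for all admissible $S$.

Fix a phase and a number $a\in(0,R^p)$. Consider the indices $k$ in this phase with $a<r(x^k)\le2a$. At the first of them, $E_S(x^k)\le Ca^\gamma$. By (3.2), each of them except possibly the last lowers $E_S$ by at least $\delta_1a$. Their number is therefore at most $1+Ca^{\gamma-1}\le C'a^{\gamma-1}$. Summing over $a=\varepsilon,2\varepsilon,4\varepsilon,\dots$ and over the phases gives
$$N_{\rm res}(\varepsilon)\le C\varepsilon^{\gamma-1}\qquad\text{for all }\varepsilon>0.$$

Let $S_k=\operatorname{supp}x^k$. By (2.3), $\|x^k-z^{S_k}\|>\varepsilon$ implies $r(x^k)>c\varepsilon^{1/\gamma}$. Thus
$$\#\{k:\|x^k-z^{S_k}\|>\varepsilon\}\le C\varepsilon^{-(1/\gamma-1)}.$$
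This bounds $N_{\rm err}$. It also gives the asymptotic rate, because $\|x^k-x^*\|$ is nonincreasing and $z^{S_k}=x^*$ in the last phase.

(ii) In a phase with unmixed support, Theorem 2.2 and (3.2) give $E_S(x^{k+1})\le(1-c)E_S(x^k)$. In addition, $\|x^k-z^S\|^p\le E_S(x^k)$.

(iii) By Lemma 2.3, all admissible sets are unmixed. So the proof of (ii) applies in every phase. The residual is controlled by $r(x^k)\le C\|x^k-z^S\|$. ∎

**Remark 3.1.** For $b>0$ the rate is explicit. In this case $(I-Q)^{-1}b=\bar y$. By (2.6) and (3.2), every iteration multiplies $E_{[n]}$ by at most $1-\delta_1\min_ib_i/\|\bar y\|_1$, in the normalization (2.1).

The cyclic rule removes the dependence of the order of complexity on the depth.

**Theorem 3.2.** *Let $\mathcal A$ be a nonsingular $\mathcal M$-tensor. Run Algorithm 1 with the cyclic rule from a feasible $x^0$ with $\|x^0\|\le R$. Then $x^k$ decreases R-linearly to $z^{S_\infty}$, and*
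$$N_{\rm err}(\varepsilon)+N_{\rm res}(\varepsilon)\le C\log(1/\varepsilon)\qquad(0<\varepsilon\le1/2).$$

*Proof.* Fix $i$ and $k$. At some iteration $k'$ with $k\le k'<k+n$, either $i$ is the pivot or $F_i(x^{k'})=0$. In both cases Lemma 3.1 gives
$$(x_i^{k'+1})^p\le(1-\delta_1)(x_i^{k'})^p+\delta_1f_i(x^{k'}).$$
By monotonicity,
$$(x^{k+n})^{[p]}\le(1-\delta_1)(x^k)^{[p]}+\delta_1f(x^k).$$

Suppose that $k$ and $k+n$ belong to a phase with support $S$ that begins at $k_0$. Put $y^k=(x_P^k)^{[p]}\ge\bar y$. Then (2.2) and (2.5) yield
$$\omega_s(x^{k+n})\le(1-\delta_1+\delta_1\mu)\,\omega_s(x^k)+C\xi_{s-1}(x^k),$$
$$y^{k+n}-\bar y\le\big((1-\delta_1)I+\delta_1Q\big)(y^k-\bar y)+C\xi_{\ell(S)}(x^k)\mathbf 1.$$
By induction on $s$, the first inequality shows that $\omega_s$ and $\xi_s$ decay geometrically in $k-k_0$. The matrix in the second inequality is nonnegative and has spectral radius less than one. Hence
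$$\|x^k-z^S\|\le C\vartheta^{\,k-k_0}$$
throughout the phase, where $C$ and $\vartheta<1$ do not depend on the run. The residual satisfies a bound of the same form. Summing over the phases completes the proof. ∎

We now remove the assumption that $\mathcal A$ is a nonsingular $\mathcal M$-tensor.

**Theorem 3.3.** *Let $\mathcal A$ be a $\mathcal Z$-tensor, $b\ge0$, and $x^0$ feasible. Under either rule, the iterates decrease to a solution $x^*$.*

(i) *For NPA and $\nu\ge1$, we have $\|x^k-x^*\|=O(k^{-1/(p^\nu-1)})$.*

(ii) *NPA converges R-linearly if $\mathcal A$ is symmetric, or if $\operatorname{supp}x^k=\operatorname{supp}x^*$ for some $k$. The latter holds whenever $x^*>0$, and in particular whenever $b>0$.*

(iii) *With the cyclic rule, convergence is always R-linear.*

*Here the constants may depend on the run.*

*Proof.* Discard all phases but the last, and delete the coordinates outside its support. Their residuals vanish, as do all terms involving them. So we may assume that $x^k>0$ for all $k$.

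Let $T$ be the set of indices $i$ such that $F_i(x^{k_i})>0$ for some $k_i$. If $T$ is empty, the run is stationary. Otherwise, note that the coordinates outside $T$ never move. Replace their equations by $x_i^p=(x_i^0)^p$. This does not change the residuals at the iterates. It does not change the steps either, since they use only rows with positive residual. The new right-hand side has at most $\nu$ zeros.

Let $g>0$ be the componentwise geometric mean of the points $x^{k_i}$, $i\in T$. For $j\in T$, Hölder's inequality gives
$$f_j(g)\le\prod_{i\in T}f_j(x^{k_i})^{1/|T|}<\prod_{i\in T}(x_j^{k_i})^{p/|T|}=g_j^p.$$
The strict inequality comes from the factor $i=j$. By Theorem 2.1(ii), the new tensor is a nonsingular $\mathcal M$-tensor.

Now apply Theorems 3.1 and 3.2 to the new system, whose depth is at most $\nu$. For (ii), Lemma 2.3 shows that the final support is unmixed under either hypothesis. ∎

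## 4 Worst-Case Examples

Fix $m\ge3$, $\ell\ge1$ and $\delta_1,\delta_2\in(0,1)$. We use the $n=\ell+4$ unknowns $x=(x_1,\dots,x_\ell,\sigma,u,v,w)$ and the system
$$\begin{aligned}
F_1&=x_1^p, & F_i&=x_i^p-x_{i-1}w^{p-1}\quad(2\le i\le\ell),\\
F_\sigma&=\sigma^p, & F_u&=u^p-x_\ell w^{p-1}-1,\\
F_w&=w^p-1,\qquad & F_v&=v^p-x_\ell^2w^{p-2}-\sigma^{p-1}u-1.
\end{aligned} \tag{4.1}$$
Its tensor is a nonsingular $\mathcal M$-tensor: apply Theorem 2.1(ii) at the point $x_i=i$, $\sigma=w=1$, $u=v=\ell+1$. The only nonnegative solution is $x^*=(0,\dots,0,1,1,1)$.

The depth is $\ell$. Indeed, an admissible set contains $u,v,w$, a final segment of the chain $x_1,\dots,x_\ell$, and possibly $\sigma$. The first layer removes $\sigma$ and the first chain variable, if present. Each later layer removes one chain variable.

The points with $x_{i-1}=x_i^p$, $\sigma=0$ and $F_u=F_v=F_w=0$ have $r(x)=x_\ell^{p^\ell}$. So the exponent in (2.3) is sharp.

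The mechanism that slows NPA is as follows. The curvature of row $v$ forces a short Newton step. This step lowers $x_\ell$ just enough for $u$ to be the pivot again. The pivot step in $u$ then restores just enough slack in row $v$ for another short Newton step.

To make this precise, put
$$t=x_\ell,\qquad\tau=\sigma^{p-1},\qquad U=F_u/\tau,\qquad V=F_v/\tau^2,\qquad K=p/(\delta_1\delta_2)^2.$$
For $\eta\in(0,1)$, let $\mathcal T_\eta$ be the set of $x>0$ such that
$$w=1,\qquad t\le\eta,\qquad\sigma\le\eta x_1,\qquad 0<F_i<K^{-2}\tau\quad(i\in[\ell]),$$
$$K^{-2}\le U\le K^2,\qquad K^{-3}\le V\le K^3.$$
All points of $\mathcal T_\eta$ are feasible. A subscript $+$ denotes a value after one step of NPA.

**Lemma 4.1.** *For sufficiently small $\eta$, NPA maps $\mathcal T_\eta$ into itself. On this set $\|x\|\le2$, the pivot is $u$, the ratio $\sigma/x_1$ is preserved, $\lambda\le1/2$, and*
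$$c\tau\le t-t_+\le C\tau,\qquad p^{-\ell}\lambda t\le t-t_+\le\lambda t,\qquad\tau_+=(1-\lambda/p)^{p-1}\tau. \tag{4.2}$$

*Proof.* All $O$ and $o$ terms are uniform on $\mathcal T_\eta$ as $\eta\to0$. Since $F_i>0$, we have $x_1\le\dots\le x_\ell=t$. Hence $\tau\le\sigma\le\eta t$ and $1\le u,v\le1+o(1)$.

*The pivot step.* Both $F_\sigma=\sigma\tau$ and $F_v$ are $o(\tau)$. So $u$ is the unique pivot, and $J$ consists of all variables except $u$ and $w$. Put $\Delta=u^p-u_+^p$. By (3.1) and the acceptance test in Step 2, we have $u_+\ge1$ and
$$\delta_1F_u\le\Delta\le F_u,\qquad u-u_+=(1+o(1))\Delta/p. \tag{4.3}$$

*The Newton direction.* We have $d_\sigma=-\sigma/p$. Write $d_i=-\theta_ix_i$ for $i\in[\ell]$. Then $\theta_1=1/p$, and for $i\ge2$ the Newton equation reads
$$p\theta_i=1-\kappa_i+\kappa_i\theta_{i-1},\qquad\kappa_i=x_{i-1}/x_i^p\in(0,1).$$
Thus $p^{-i}\le\theta_i\le1/p$, and $h:=-d_\ell$ satisfies $p^{-\ell}t\le h\le t$. This proves the last two relations in (4.2) and the preservation of $\sigma/x_1$.

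Row $v$ of the Newton equation is
$$pv^{p-1}d_v+2th+\tfrac{p-1}{p}\tau u=-F_v.$$
Hence $d_v=O(t^2+\tau)=o(t)$. Also $d_\sigma=o(t)$.

*The Newton step length.* Let $a\in(0,1]$ be a trial step. For $i\in[\ell]$,
$$F_i(x+ad)-(1-a)F_i(x)=x_i^p\big[(1-a\theta_i)^p-1+pa\theta_i\big]\in(0,\,a^2t^p]. \tag{4.4}$$
Also $F_\sigma(x+ad)>0$. So only row $v$ can reject a trial step. Taylor's formula gives, uniformly in $a$,
$$\begin{aligned}F_v(x+ad)&=(1-a)F_v-a^2h^2+O\big(a^2(d_v^2+d_\sigma^2)\big)\\&=(1-a)F_v-(1+o(1))a^2h^2.\end{aligned} \tag{4.5}$$

Put $H=\lambda h/\tau$. Acceptance of $\lambda$ gives $H^2\le(1+o(1))V$. Hence $\lambda=O(\tau/t)=o(1)$. In particular, $\lambda/\delta_2$ was tried and rejected. Using (4.5) at both trial steps, we obtain
$$\delta_2\sqrt V-o(1)\le H\le\sqrt V+o(1). \tag{4.6}$$
Since $t-t_+=H\tau$, this proves the first relation in (4.2).

*The bounds on $U$ and $V$.* Directly from (4.1),
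$$F_u(x_+)=F_u-\Delta+\lambda h,\qquad F_v(x_+)=F_v(x+\lambda d)+\tau_+(u-u_+).$$
We have $\tau_+=(1+o(1))\tau$ and $F_v(x+\lambda d)\ge0$. Thus (4.3), (4.5) and (4.6) give
$$\delta_2\sqrt V-o(1)\le U_+\le(1-\delta_1)U+\sqrt V+o(1),$$
$$\delta_1U/p-o(1)\le V_+\le(1-\delta_2^2)V+U/p+o(1).$$
The choice of $K$ ensures the strict inequalities
$$\delta_2K^{-3/2}>K^{-2},\qquad K^{3/2}<\delta_1K^2,\qquad\delta_1K^{-2}/p>K^{-3},\qquad K^2/p<\delta_2^2K^3.$$
So $U_+\in[K^{-2},K^2]$ and $V_+\in[K^{-3},K^3]$ when $\eta$ is small.

*The bounds on the chain residuals.* The rows $i\in[\ell]$ do not involve $u$. Moreover, $\lambda t^p=O(\tau t^{p-1})=o(\tau)$. By (4.4) and Bernoulli's inequality, for small $\eta$,
$$0<F_i(x_+)\le(1-\lambda)K^{-2}\tau+\lambda\,o(\tau)<\Big(1-\lambda+\frac\lambda p\Big)K^{-2}\tau\le K^{-2}\tau_+.$$
Finally, $x_+>0$, $w_+=1$ and $t_+\le t$. Hence $x_+\in\mathcal T_\eta$. ∎

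From now on, fix such an $\eta$.

**Theorem 4.1.** *Apply NPA to the system (4.1), which has depth $\ell$.*

(i) *As $\varepsilon\to0$,*
$$\sup_{x^0}N_{\rm err}(\varepsilon)=\Theta\big(\varepsilon^{-(p^\ell-1)}\big),\qquad\sup_{x^0}N_{\rm res}(\varepsilon)=\Theta\big(\varepsilon^{-(1-p^{-\ell})}\big),$$
*where the suprema are over feasible $x^0$ with $\|x^0\|\le2$. The same orders hold for the first iteration at which the respective tolerance is met.*

(ii) *Suppose that $(m,\ell)\ne(3,1)$, so that $q=(p-1)p^{\ell-1}-1\ge1$. From every point of the nonempty set $\mathcal T_\eta$,*
$$\|x^k-x^*\|=\Theta(k^{-1/q}),\qquad r(x^k)=\Theta(k^{-1-1/q}),$$
*with constants that may depend on the starting point. In particular, neither the error nor the residual converges linearly.*

*Proof.* (i) The upper bounds are given by Theorem 3.1. For the lower bounds we construct a starting point from a small number $t_0>0$. Put
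$$w=1,\qquad x_\ell=t_0,\qquad\tau_0=2K^2t_0^{p^\ell},\qquad\sigma=\tau_0^{1/(p-1)}.$$
Choose $x_{i-1}<x_i^p$ for $i=\ell,\dots,2$, so close to equality that $F_i<K^{-2}\tau_0$ and $x_1\ge\frac12t_0^{p^{\ell-1}}$. Then $F_1\le t_0^{p^\ell}<K^{-2}\tau_0$. For small $t_0$ we also have $\sigma\le Cx_1^{p/(p-1)}\le\eta x_1$. Finally, choose $u$ and $v$ so that $U=V=1$. The resulting point lies in $\mathcal T_\eta$.

By (4.2), each step lowers $t$ by at most $C\tau_0$. Hence
$$\|x^k-x^*\|\ge t_k>t_0/2\qquad\text{for all }k\le k_1:=\lfloor c\,t_0^{1-p^\ell}\rfloor.$$
Taking $t_0=2\varepsilon$ gives the first lower bound.

For the second, (4.2) also gives
$$\sum_{k<k_1}\lambda_k\le p^\ell\sum_{k<k_1}\frac{t_k-t_{k+1}}{t_k}\le p^\ell.$$
Since $\tau_{k+1}\ge(1-\lambda_k)\tau_k\ge\exp(-2\lambda_k)\tau_k$, we obtain
$$r(x^k)\ge K^{-2}\tau_k\ge2\exp(-2p^\ell)\,t_0^{p^\ell}\qquad(k\le k_1).$$
Now choose $t_0$ so that $\exp(-2p^\ell)\,t_0^{p^\ell}=\varepsilon$.

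(ii) On $\mathcal T_\eta$ we have $x_{i-1}<x_i^p\le x_{i-1}+\tau\le2x_{i-1}$ for $2\le i\le\ell$. So $x_1=\Theta(t^{p^{\ell-1}})$. Along a fixed run $\sigma/x_1$ is constant, and therefore $\tau_k=\Theta(t_k^{q+1})$.

By (4.2), $t_k-t_{k+1}=\Theta(t_k^{q+1})$ and $t_{k+1}\ge t_k/2$. The mean value theorem gives $t_{k+1}^{-q}-t_k^{-q}=\Theta(1)$. Hence $t_k=\Theta(k^{-1/q})$. It remains to note that $\|x-x^*\|=\Theta(t)$ and $r(x)=F_u=\Theta(\tau)$ on $\mathcal T_\eta$. ∎

Example 1.1 is the case $m=3$, $\ell=2$, where $q=1$. In dimension $n\ge5$, Theorem 4.1 gives a system on which NPA can need order $\varepsilon^{-((m-1)^{n-4}-1)}$ iterations. On the same system and from the same starting points, the cyclic rule needs $O(\log(1/\varepsilon))$ iterations.

## 5 Conclusion

We have strengthened the convergence theorem of [2] to an iteration bound of optimal order, $\varepsilon^{-((m-1)^\ell-1)}$ at depth $\ell\ge1$, and extended convergence with explicit rates to all $\mathcal Z$-tensor systems with $b\ge0$ and a feasible point. The linear rate conjectured in [2] holds for symmetric tensors and for positive limits, but it fails in general. Choosing the pivot cyclically restores it in every case, at the same cost per iteration.

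Two questions remain open. First, the starting points in Theorem 4.1(i) depend on $\varepsilon$. For a single run, the slowest possible decay $k^{-1/a}$ at depth $\ell$ has $(p-1)p^{\ell-1}-1\le a\le p^\ell-1$, and we have not determined $a$. Second, our slow starting points are specially constructed. We do not know whether the particular initialization suggested in [2, Remark 3.1] can lead to the same behaviour.
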